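# LOSS SPIKES BUY ACCURACY: OPTIMAL EXPONENTS FOR LINEAR STOCHASTIC GRADIENT METHODS UNDER DIRECTIONAL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaged SGD for least squares has a feedback variance: label noise perturbs the iterates, and sampled Hessians spread the perturbation over the spectrum. We determine how much of it can be avoided. We consider all one-pass methods that take one gradient per sample and combine gradients with prescribed scalar coefficients, which allows arbitrary schedules, momentum and averaging. We assume a fourth-moment condition and power-law bounds on the spectrum, the directional noise and the target, with smoothness up to the saturation level of ridge regression. Up to logarithmic factors, we find the optimal worst-case risk as a function of the sample size $T$ and a *spike budget*. The budget limits the factor by which the expected excess training loss may rise on a fixed scalar problem. For concentrated noise and a range of rough targets, it changes the exponent. In one such case, the best risk is $T^{-2/3}$ for methods with nonincreasing loss, and also for non-exploding time-invariant methods of any memory. A method with loss spikes attains the minimax rate $T^{-1}$.

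## 1 INTRODUCTION

The risk of averaged stochastic gradient descent (SGD) in least squares is usually described by a spectral cutoff. Directions above the cutoff are learned and contribute variance, while those below it contribute bias (Dieuleveut & Bach, 2016; Zou et al., 2021). This description is accurate when the label-noise covariance $\mathbf\Sigma$ is comparable to the feature covariance $\mathbf H$.

Directional noise adds a third contribution. Suppose that labels are noisy only on inputs along the leading eigenvector. The iterates fluctuate along that vector, so even clean examples have nonzero residuals, and their gradients carry noise into all other directions. Jain et al. (2018a) showed that a mismatch between $\mathbf\Sigma$ and $\mathbf H$ can force SGD to use smaller steps. Anonymous (2027) isolated the resulting *feedback variance* and bounded it on both sides for tail-averaged SGD and fully averaged heavy-ball. For eigenvalues $i^{-p}$, their SGD formula gives a feedback of order $k^{1+p}/T^2$ when $k$ directions are learned from $T$ samples.

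That work leaves open whether other schedules or estimators escape this term, and whether momentum changes the attainable rates. We study the general form of the problem:

> *How small can a stochastic gradient method make the feedback variance, and what must it give up to do so?*

The answer depends on the shape of the training curve. Let $\Lambda\ge1$ be the largest factor by which a method's expected excess loss rises on a scalar noisy quadratic. Among methods with prescribed scalar coefficients, the optimal worst-case risk is governed, up to logarithms, by a feedback term

$$\frac{k^{1+p/2}}{\Lambda T^2}.$$

Momentum can thus replace $k^p$ by its square root. Any further polynomial gain requires the loss to rise by a polynomial factor.

Under the assumptions of Section 2, our contributions are the following.

- **A feedback inequality for every linear method.** The training loss incurred after a given time bounds the effective degree of the filter applied to gradients collected from that time on. The argument allows arbitrary time variation, memory and signed readouts.
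- **The tradeoff between accuracy and spikes.** For every $\Lambda\ge1$ we determine the optimal worst-case risk up to logarithms, and we identify the exponents for which a monotone loss is polynomially suboptimal.
- **The limit of time-invariant dynamics.** Over all transfer kernels that do not explode on the scalar problem, and all readouts, the optimal exponent is the one for $\Lambda=1$.
- **A matching method.** It stores $O(\log T)$ vectors and evaluates one gradient per sample.

## 2 Preliminaries

We first fix the problem class, then the class of methods, and then the problems on which loss curves are measured.

### 2.1 Problem setting and assumptions

Let $\mathbf x$ take values in a separable Hilbert space, possibly of finite dimension. Let $y=\langle\mathbf x,\mathbf w^*\rangle+\varepsilon$ with $\mathbb E[\varepsilon\mathbf x]=0$. Put $\mathbf H=\mathbb E[\mathbf x\otimes\mathbf x]$ and $\mathbf\Sigma=\mathbb E[\varepsilon^2\mathbf x\otimes\mathbf x]$. The eigenpairs of $\mathbf H$ are $(\lambda_i,\mathbf u_i)$ with $\lambda_1\ge\lambda_2\ge\dots>0$. A subscript $i$ denotes a coordinate in this basis. The risk of an estimator is $R=\mathbb E\|\widehat{\mathbf w}-\mathbf w^*\|_{\mathbf H}^2$, its expected excess squared loss.

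Fix $p,q>1$, $0<a\le2p$ and $\psi\ge6$. Set $b=(1+p-q)_+$.

**Assumption 2.1** (Fourth moment). For all $\mathbf u,\mathbf v$,
$$\mathbb E[\langle\mathbf x,\mathbf u\rangle^2\langle\mathbf x,\mathbf v\rangle^2]\le\psi\|\mathbf u\|_{\mathbf H}^2\|\mathbf v\|_{\mathbf H}^2 .$$

**Assumption 2.2** (Spectrum, noise and target).
$$\lambda_i\le i^{-p},\qquad \Sigma_{ii}\le\lambda_i^{q/p},\qquad \sum_i\lambda_i^{1-a/p}(w_i^*)^2\le1 .$$

Let $\mathcal P$ be the class of problems satisfying both assumptions, and let $\bar R=\sup_{\mathcal P}R$. Learning $k$ directions leaves a bias of order $k^{-a}$ and, up to a logarithm, a direct variance of order $k^b/T$.

The symbols $\lesssim,\gtrsim$ hide constants depending only on $p,q,a,\psi$. The symbols $\lessapprox,\gtrapprox$ also hide a power of $\log T$ depending only on these parameters.

### 2.2 Linear methods and loss curves

Given independent samples $(\mathbf x_t,y_t)_{0\le t<T}$, a *linear method* computes

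$$\mathbf w_t=-\sum_{s<t}A_{ts}\mathbf g_s,\qquad \mathbf g_t=(\langle\mathbf x_t,\mathbf w_t\rangle-y_t)\mathbf x_t,\qquad \widehat{\mathbf w}=-\sum_{s<T}\omega_s\mathbf g_s .\tag{2.1}$$

The real coefficients $A_{ts},\omega_s$ are deterministic and may depend on $T$ and on the class. This covers stepsize and batch-size schedules, weight decay, restarts, momentum of any order, and every linear readout of the iterates.

The *loss curve* of the method is $r_t=\mathbb E\|\mathbf w_t-\mathbf w^*\|_{\mathbf H}^2$. It is the expected excess training loss on the $t$-th sample.

### 2.3 Reference problems

Let $\zeta_0,\zeta_1,\dots$ be uniform signs and let $\chi$ be a fair Bernoulli variable, all independent. A *reference problem* has

$$\mathbf x=\zeta_1\mathbf u_1+\sqrt2\,\chi\sum_{i\ge2}\sqrt{\lambda_i}\,\zeta_i\mathbf u_i,\qquad \varepsilon=\sqrt2\,(1-\chi)\zeta_0 ,\tag{2.2}$$

where $\lambda_i\le(2i)^{-p}$ for $i\ge2$, and $\mathbf w^*$ satisfies Assumption 2.2 with $w_1^*\ne0$. It mixes a noisy one-dimensional source with a clean source, as in the construction of Anonymous (2027). It belongs to $\mathcal P$, with $\lambda_1=1$ and $\mathbf\Sigma=\mathbf u_1\otimes\mathbf u_1$ (Appendix B). We write $\varrho_t$ for a loss curve on a reference problem.

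The *scalar problem* is the reference problem in dimension one with $w^*=1$. Its gradient at $w$ is $w-1$ plus independent centered noise of variance one.

**Definition 2.3** (Spikes). The *spike factor* of a method is $\max_{s\le t}\varrho_t/\varrho_s$ on the scalar problem. The *average rise* of any reference curve is
$$\bar\Lambda(\varrho)=\max\Big\{1,\ T^{-2}\sum_{s<t}\varrho_t/\varrho_s\Big\}.$$

On the scalar problem, the average rise is at most the spike factor. The spike factor equals one exactly when the scalar curve is nonincreasing.

**Definition 2.4** (Stationary methods). A method is *stationary* if $A_{ts}$ depends only on $t-s$ and its scalar loss curve never exceeds $T$. Its readout $\omega$ is unrestricted.

## 3 Spectral Readouts and the Cost of Feedback

The matrix $A$ is strictly lower triangular, so the following are polynomials in $z\in\mathbb C$:

$$Q(z)=A(I+zA)^{-1},\qquad K(z)=\omega^\top(I+zA)^{-1},\qquad P(z)=1-z\sum_sK_s(z).$$

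Here $\deg P\le T$. Write $\mathbf e_t=\mathbf w_t-\mathbf w^*$ and $\widehat{\mathbf e}=\widehat{\mathbf w}-\mathbf w^*$. Let $\boldsymbol\xi_t=\mathbf g_t-\mathbf H\mathbf e_t$ and $N_{t,i}=\mathbb E\xi_{t,i}^2$. The next identity is the time-varying form of the filtered-innovation identity of Anonymous (2027).

**Proposition 3.1** (Exact second moments). *For every linear method,*
$$\mathbb Ee_{t,i}^2=\Big(1-\lambda_i\sum_sQ_{ts}(\lambda_i)\Big)^2(w_i^*)^2+\sum_{s<t}Q_{ts}(\lambda_i)^2N_{s,i},\tag{3.1}$$
$$\mathbb E\widehat e_i^{\,2}=P(\lambda_i)^2(w_i^*)^2+\sum_sK_s(\lambda_i)^2N_{s,i}.\tag{3.2}$$

We measure feedback by adding directions that contain neither signal nor label noise.

**Lemma 3.2** (Probe directions). *On a reference problem,*
$$\varrho_t>0,\qquad \varrho_t\ge\sum_sQ_{ts}(1)^2,\qquad R\ge\|K(1)\|_2^2 .$$
*On the scalar problem, also $\varrho_t\ge1/(t+1)$. If $m$ coordinates with eigenvalue $\lambda$ and zero target are added to the sum in (2.2), then the risk on the enlarged problem satisfies*
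$$R\ge m\lambda^2\sum_s\varrho_sK_s(\lambda)^2,\tag{3.3}$$
*where $\varrho$ is the curve of the original problem.*

**Theorem 3.3** (Feedback inequality). *There are absolute constants $c_1,C_1>0$ with the following property. Let $T\ge3$ and $0<\mu<\bar\lambda\le1$, and suppose $\nu:=\sqrt{\bar\lambda/\mu}\ge C_1\log^2T$. Let $\varrho$ be a reference curve of a linear method with $\|K(1)\|_2\le1$. Assume that*
$$|P(\lambda)|\le\tfrac14\quad\text{and}\quad\mu\lambda\sum_s\varrho_sK_s(\lambda)^2\le\Phi\qquad\text{for all }\lambda\in[\mu,\bar\lambda].\tag{3.4}$$
*Then*
$$\Phi\ge\frac{c_1\nu}{\bar\Lambda(\varrho)\,T^2}.$$
*If the method is stationary and $\varrho$ is its scalar curve, then $\Phi\ge c_1\nu/T^2$.*

*Remark 3.4 (Why the loss must rise).* By (3.3), a method with little feedback must rely on gradients taken at accurate points. Converting these gradients into an estimate requires a filter of degree about $\nu$. The proof shows that the available degree is at most a constant times the training loss still to be incurred, plus $O(\log T)$. Accurate queries must therefore be followed by inaccurate ones.

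## 4 Main Results

### 4.1 The tradeoff between accuracy and spikes

Define

$$\mathfrak R(T,\Lambda)=T^{-\frac a{a+b}}+T^{-a}+T^{-\frac{2a}p}+(\Lambda T^2)^{-\frac a{a+1+p/2}} .\tag{4.1}$$

In Theorems 4.1, 4.3 and 4.4, $T$ exceeds a threshold depending only on $p,q,a,\psi$.

**Theorem 4.1** (Optimal risk under a spike budget). *For every $\Lambda\ge1$, the infimum over linear methods with spike factor at most $\Lambda$ satisfies*
$$\mathfrak R(T,\Lambda)\lesssim\inf\bar R\lessapprox\mathfrak R(T,\Lambda).$$
*The first two terms of (4.1) are lower bounds, up to constants, for all estimators.*

The first term is the cost of direct label noise. The second reflects that $T$ samples span at most $T$ directions. The third is the classical limit on polynomial filters. The fourth is the cost of feedback.

*Remark 4.2 (When spikes change the exponent).* At $\Lambda=1$, the fourth term is polynomially larger than the other three exactly when
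$$|1-p/2|<a<1+p/2-2b .$$
This range is empty for $q\le p$, so the effect requires noise that is more concentrated than the features. For $p=2$, $a=1$ and $q\ge3$, the rates up to logarithms are as follows.

| Methods | Risk |
|---|---|
| Tail-averaged SGD, with the formula of Anonymous (2027) balanced against the bias | $T^{-1/2}$ |
| Best method with nonincreasing scalar loss | $T^{-2/3}$ |
| Best method with spike factor at most $T^\beta$, $0\le\beta\le1$ | $T^{-(2+\beta)/3}$ |
| Best estimator of any kind | $T^{-1}$ |

The lower bound needs only the average rise, and it may be measured on any reference problem.

**Theorem 4.3** (Spikes appear on every reference problem). *For every linear method and each of its reference curves $\varrho$,*
$$\bar R\gtrsim\mathfrak R\big(T,\bar\Lambda(\varrho)\big).$$

In the example above, a method with $\bar R\lessapprox1/T$ therefore has $\bar\Lambda(\varrho)\gtrapprox T$ on every reference problem. This includes those with the full spectrum $\lambda_i=(2i)^{-2}$, $i\ge2$.

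### 4.2 Time-invariant dynamics

**Theorem 4.4** (Optimal stationary method). *The infimum over stationary methods satisfies*
$$\mathfrak R(T,1)\lesssim\inf\bar R\lessapprox\mathfrak R(T,1).$$

No monotonicity is assumed here, and the kernel and readout may be tuned to the horizon. In the range of Remark 4.2, time-varying methods are thus polynomially more accurate than all stationary ones.

### 4.3 Finite dimension

**Corollary 4.5** (Sample size needed for the parametric rate). *Consider the problems in dimension at most $d+1$ that satisfy Assumption 2.1 and*
$$\mathbf H\succeq\mathbf I/d,\qquad \operatorname{tr}\mathbf H\le2,\qquad \operatorname{tr}(\mathbf H^{-1}\mathbf\Sigma)\le1,\qquad \|\mathbf w^*\|_{\mathbf H}\le1 .$$
*Let $T\ge3$ and $d\ge C_1^2\log^4T$. Every linear method that is stationary, or has spike factor one, has worst-case risk $\gtrsim\min\{1,d^{3/2}/T^2\}$ on this class.*

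Both condition numbers of Jain et al. (2018b) are $O(d)$ on this class. Under homoscedastic noise, their accelerated method therefore reaches the parametric rate after about $d$ samples. With directional noise, no stationary method tuned to the class has risk $O(1/T)$ until $T\gtrsim d^{3/2}$.

## 5 Amplified Momentum

### 5.1 The momentum kernel

Fix a real $k\ge1$ and set
$$\mu=k^{-p},\quad J=\lceil\log_2T\rceil,\quad n=\lfloor T/(8J)\rfloor,\quad\gamma=\frac{20\log T}n,\quad\rho=1-\gamma .$$
With $u=1-\rho z$, define
$$f(z)=\sum_{j\ge1}f_jz^j=\eta\,\frac{1-u}u\,S(u),\qquad S(u)=\sum_{j=0}^J\frac1{u+2^{-j}},\tag{5.1}$$
where $\eta>0$ is fixed by $f(1)=1/\mu$. Since $f$ is rational of degree $J+2$, convolution with $f$ needs $O(\log T)$ stored vectors. Summing geometrically spaced momentum scales follows Lucas et al. (2019) and Yarotsky (2025).

The *plain method* takes $A_{ts}=f_{t-s}$ and returns the mean of its last $n$ iterates.

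### 5.2 Amplified queries

Given $\Lambda\ge1$, let $M=\min\{\Lambda,k^{p/2}\}^{1/2}$. The *amplified method* takes its first $T-6nJ$ gradients at the origin. Let $\boldsymbol\Delta$ be the difference of the first two. The initial anchor $\bar{\mathbf w}$ is $-(1+\mu)^{-1}$ times the mean of the others.

A *call centered at $\mathbf w$* averages two fresh gradients, taken at $\mathbf w+c\boldsymbol\Delta$ and $\mathbf w-c\boldsymbol\Delta$. The deterministic amplitudes $c$ serve only to meet the spike budget and are fixed in Appendix E.3.

The method runs $J$ stages and returns the last anchor. Each stage has three steps.

1. Average $n$ calls centered at $\bar{\mathbf w}$ to obtain $\bar{\mathbf g}$.
2. For $0\le t<2n$, let $\mathbf G_t$ be a call centered at $\bar{\mathbf w}+\mathbf v_t$, where
$$\mathbf v_t=-\sum_{s<t}f_{t-s}\big(\mathbf G_s+(M-1)\bar{\mathbf g}+M\mu\bar{\mathbf w}\big).$$
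3. Replace $\bar{\mathbf w}$ by $\bar{\mathbf w}+(Mn)^{-1}\sum_{t=n}^{2n-1}\mathbf v_t$.

This is a linear method with $T$ queries. Step 2 computes $M$ times the required correction, which produces a spike. Step 3 divides by $M$, which also divides the variance generated in Step 2 by $M^2$.

**Theorem 5.1** (Risk of the two methods). *There are $C_0,T_0$, depending only on $p,q,a,\psi$, such that the following holds whenever $T\ge T_0$ and*
$$k+k^{p/2}\le T/(\log T)^{C_0}.\tag{5.2}$$
*The amplified method has spike factor at most $\Lambda$, and*
$$\bar R\lessapprox k^{-a}+\frac{k^b}T+\frac{k^{1+p/2}}{\Lambda T^2}.\tag{5.3}$$
*The plain method is stationary and satisfies (5.3) with $\Lambda=1$.*

## 6 Conclusion

Feedback limits every linear stochastic gradient method whose loss curve has no large rises. On the class $\mathcal P$, momentum reduces it from $k^{1+p}/T^2$ to $k^{1+p/2}/T^2$, and loss spikes of relative height $\Lambda$ reduce it by a further factor $\Lambda$. The resulting rates are optimal up to logarithms. In the range of Remark 4.2, a linear method can attain the best exponent only if it is non-stationary and its loss rises by a polynomial factor.

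## A Related Work

**Directional noise.** The closest work is Anonymous (2027), from which we take the feedback mechanism, the innovation calculus and the idea of a mixture design. Its lower bounds concern two specific algorithms, whereas ours range over all coefficients in (2.1). Jain et al. (2018b) conjectured that accelerated SGD reaches the rate of empirical risk minimization under heteroscedastic noise. Corollary 4.5 restricts the sample size at which this can happen. Chen et al. (2026) give accelerated upper bounds for generalized linear prediction.

**Variance reduction.** The anchor and stage structure of Section 5.2 is that of SVRG (Johnson & Zhang, 2013). Its streaming version attains the rate of empirical risk minimization by evaluating one sample at two points (Frostig et al., 2015), which lies outside (2.1). Jiang & Pananjady (2026) give recent instance-optimal guarantees through variance reduction. Our method uses amplification in place of the second evaluation.

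**Acceleration under power laws.** Zhang et al. (2024) identify regimes in which SGD and accelerated SGD are minimax optimal. The preprint arXiv:2612.08755 enlarges these regimes by preconditioning, under standard noise assumptions. Yarotsky (2025) accelerates noiseless SGD with transfer functions confined to a sector, and Lemma E.1 uses that idea. The term $T^{-2a/p}$ comes from the classical polynomial argument (Nemirovsky, 1992; Arjevani & Shamir, 2016).

**Noise amplification and non-monotone loss.** Mohammadi et al. (2022) and Van Scoy & Lessard (2021) study the tradeoff between speed and iterate variance for time-invariant methods with additive noise. Our bounds concern the risk that remains after the best readout. Non-monotone schedules are known to speed up gradient descent (Agarwal et al., 2021; Wu et al., 2024). The separation here is in statistical rate, and it persists when the monotone competitor may use arbitrary momentum and averaging.

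## B Exact Identities

### B.1 Proof of Proposition 3.1

Fix a coordinate with eigenvalue $\lambda$ and stack its values over time. Then $g=\lambda e+\xi$ and $e=-w^*\mathbf 1-Ag$, so $(I+\lambda A)g=\xi-\lambda w^*\mathbf 1$. Hence
$$e=-w^*(I-\lambda Q(\lambda))\mathbf 1-Q(\lambda)\xi,\qquad\widehat e=-P(\lambda)w^*-K(\lambda)\xi .$$
The $\xi_t$ are martingale differences, and they are square integrable by Assumption 2.1. Squaring and taking expectations gives both formulas. ∎

### B.2 Proof of Lemma 3.2

Consider any design of the form (2.2), with or without probes. Its covariance is $\operatorname{diag}(1,\lambda_2,\dots)$, and $\mathbf\Sigma=\mathbf u_1\otimes\mathbf u_1$. Given $\chi$, the variable $\langle\mathbf x,\mathbf u\rangle$ is a Rademacher sum with variance $V\le2\|\mathbf u\|_{\mathbf H}^2$, and $\mathbb EV=\|\mathbf u\|_{\mathbf H}^2$. Its fourth moment is therefore at most $3\mathbb EV^2\le6\|\mathbf u\|_{\mathbf H}^4$. Cauchy–Schwarz gives Assumption 2.1.

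Conditioning on $\chi$ also gives
$$N_{t,1}=1+\sum_{j\ge2}\lambda_j\mathbb Ee_{t,j}^2,\qquad N_{t,i}=\lambda_i\Big(r_t+\sum_{j\ge2,\,j\ne i}\lambda_j\mathbb Ee_{t,j}^2\Big)\quad(i\ge2).\tag{B.1}$$
Since $N_{t,1}\ge1$, Proposition 3.1 yields $R\ge\|K(1)\|_2^2$ and
$$\varrho_t\ge\Big(1-\sum_{s<t}Q_{ts}(1)\Big)^2(w_1^*)^2+\sum_{s<t}Q_{ts}(1)^2>0 .$$
When $w_1^*=1$, the right side is the sum of squares of $t+1$ numbers that add to one. It is then at least $1/(t+1)$.

All coefficients in (3.1) and (B.1) are nonnegative. By induction on $t$, adding probes cannot decrease $\mathbb Ee_{t,i}^2$ in any original coordinate. The enlarged problem therefore has $r_t\ge\varrho_t$, and each probe has $N_{t,i}\ge\lambda\varrho_t$. Equation (3.2) now gives (3.3). ∎

## C Proof of the Feedback Inequality

### C.1 Two deterministic lemmas

The first lemma is the nilpotent case of the resolvent inequality of Carleman (1921).

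**Lemma C.1.** *If $L$ is a strictly lower triangular complex matrix, then $\|(I+L)^{-1}\|_{\rm op}\le\exp(\frac12+\frac12\|L\|_F^2)$.*

*Proof.* Let $s_1\ge\dots\ge s_m$ be the singular values of $I+L$. Their product is one, and $\sum_js_j^2=m+\|L\|_F^2$. Using $x\le e^{x-1}$,
$$s_m^{-2}=\prod_{j<m}s_j^2\le\exp\sum_{j<m}(s_j^2-1)\le\exp(1+\|L\|_F^2).\qquad∎$$

**Lemma C.2.** *Let $\bar\lambda\le1$ and $\nu=\sqrt{\bar\lambda/\mu}\ge2$. Suppose that a real polynomial $F$ satisfies $F(0)=1$ and $|F(\lambda)|\le\frac12\sqrt{\lambda/\mu}$ on $[\mu,\bar\lambda]$. Then*
$$\deg F\ge\nu/20,\qquad\log\max_{|z|=2}|F(z)|\ge\nu/40-2 .$$

*Proof.* We prove the degree bound under the weaker hypothesis with $\frac34$ in place of $\frac12$. Suppose $m=\deg F<\nu/20$, and put
$$G(x)=\frac{F(\bar\lambda x^2)-1}x .$$
This is an odd polynomial of degree less than $2m$. The hypothesis gives $|G(1/\nu)|\ge\nu/4$, and $|G(x)|\le7\nu/4$ for $1/\nu\le|x|\le1$.

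Let $\|G\|$ be the maximum of $|G|$ on $[-1,1]$. Bernstein's inequality states that $|G'(x)|\le\deg(G)\|G\|/\sqrt{1-x^2}$ (Borwein & Erdélyi, 1995). Since $G(0)=0$, for $|x|\le1/\nu$ we obtain
$$|G(x)|\le2.4\,m\|G\|/\nu\le0.12\,\|G\| .$$
The maximum is thus attained where $|x|\ge1/\nu$, so $\|G\|\le7\nu/4$. Then $|G(1/\nu)|\le0.21\nu$, a contradiction.

For the second claim, let $B=\max_{|z|=2}|F(z)|\ge1$. Truncate the Taylor series of $F$ at degree $m=\lceil\log_2(4B)\rceil\le2\log B+3$. By Cauchy's estimates, this changes $F$ by at most $B2^{-m}\le\frac14$ on $[0,1]$. The truncation satisfies the weaker hypothesis, so $2\log B+3\ge\nu/20$. ∎

### C.2 Proof of Theorem 3.3

Choose $C_1$ so that $\log T+9\le\nu/160$.

**Discarding the early gradients.** Let $W(\tau)=\sum_{s<\tau}1/\varrho_s$. Let $\tau\in\{0,\dots,T\}$ be the largest index with $W(\tau)\le1/(16\Phi)$. Define
$$F(z)=1-z\sum_{s\ge\tau}K_s(z).$$
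For $\lambda\in[\mu,\bar\lambda]$, Cauchy–Schwarz and (3.4) give
$$|F(\lambda)-P(\lambda)|^2\le\lambda^2W(\tau)\sum_s\varrho_sK_s(\lambda)^2\le\frac\lambda{16\mu}.$$
So $F$ satisfies the hypothesis of Lemma C.2. In particular $F\not\equiv1$, which forces $\tau<T$. By maximality of $\tau$,
$$W(T)\ge W(\tau+1)>\frac1{16\Phi}.\tag{C.1}$$

**The remaining loss bounds the growth of $F$.** The factorization $I+zA=(I+A)(I+(z-1)Q(1))$ has commuting factors, so
$$K(z)=K(1)\big(I+(z-1)Q(1)\big)^{-1}.\tag{C.2}$$
By triangularity, the entries $K_s(z)$ with $s\ge\tau$ involve only the entries of $K(1)$ and the block of $Q(1)$ with indices at least $\tau$. The first row of this block is zero. By Lemma 3.2, its squared Frobenius norm is at most
$$U:=\sum_{t>\tau}\varrho_t .$$
For $|z|=2$ we have $|z-1|\le3$, and Lemma C.1 gives
$$|F(z)|\le1+2\sqrt T\,e^{1/2+9U/2},\qquad\text{hence}\qquad\log|F(z)|\le\log T+2+\tfrac92U .$$
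Lemma C.2 now implies $U\ge\nu/360$. Together with (C.1),
$$\bar\Lambda(\varrho)T^2\ge\sum_{s\le\tau<t}\frac{\varrho_t}{\varrho_s}=W(\tau+1)\,U\ge\frac\nu{5760\,\Phi}.$$
This is the first claim.

**Stationary methods.** Here $Q_{ts}(1)=Q_{t-s}$, and $\sum_jQ_j^2\le\varrho_{T-1}\le T$. We set $Q_j=0$ for $j\ge T$. The polynomial $P$ satisfies the hypothesis of Lemma C.2, so $\nu\le20T$. Put
$$m=\lceil160\,T\log T/\nu\rceil\le320\,T\log T/\nu,\qquad\kappa=\frac{\log T}m,\qquad E_m=\sum_{j\le m}Q_j^2 .$$

Conjugate $Q(1)$ by $\operatorname{diag}(e^{-\kappa t})$, whose condition number is at most $e^{\kappa T}\le e^{\nu/160}$. The conjugated matrix has entries $Q_{t-s}e^{-\kappa(t-s)}$. Since $e^{-2\kappa j}\le T^{-2}$ for $j>m$, its squared Frobenius norm is at most $TE_m+1$. By (C.2) and Lemma C.1,
$$\log\max_{|z|=2}|P(z)|\le\log T+2+\frac\nu{160}+\tfrac92(TE_m+1).$$
Lemma C.2 gives $TE_m\ge\nu/360$.

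We have $\varrho_t\ge E_m$ for $t\ge m$, and $\varrho_t\ge1/(t+1)$ for all $t$. Since $\nu\ge C_1\log^2T$,
$$W(T)\le m^2+T/E_m\le C\,T^2/\nu$$
for an absolute constant $C$. Comparing with (C.1) proves the second claim. ∎

## D Lower Bounds

### D.1 All estimators

Take $\mathbf x\sim\mathcal N(0,k^{-p}\mathbf I_k)$ for an integer $k\ge1$, and independent noise $\varepsilon\sim\mathcal N(0,k^{p-q})$. The problem lies in $\mathcal P$ whenever $\|\mathbf w^*\|_{\mathbf H}^2\le k^{-a}$.

Let $\mathbf H^{1/2}\mathbf w^*$ range over $\{\pm\delta\}^k$, where $\delta^2=\min\{k^{-a-1},k^{p-q}/T\}$. The sample laws of neighboring vertices have Kullback–Leibler divergence $2T\delta^2k^{q-p}\le2$. Assouad's lemma states that, under such a bound, every estimator has squared error at least an absolute constant times $k\delta^2$ at some vertex (Tsybakov, 2009, Theorem 2.12). Hence
$$\bar R\gtrsim\min\{k^{-a},k^{1+p-q}/T\}.$$
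Take $k=1$ if $b=0$, and $k=\lceil T^{1/(a+b)}\rceil$ otherwise. This gives the first term of (4.1).

Next take $k=2T$ and $\varepsilon=0$, and draw $\mathbf w^*$ uniformly from the sphere $\|\mathbf w^*\|_{\mathbf H}^2=k^{-a}$. Given the data, the component of $\mathbf w^*$ orthogonal to the inputs has a symmetric law. Its expected squared $\mathbf H$-norm is $k^{-a}/2$. Every estimator therefore has $\bar R\ge(2T)^{-a}/2$.

### D.2 Linear methods

Let $\epsilon=\bar R$, which is positive by Appendix D.1. Define
$$\mu=(16\epsilon)^{p/a},\qquad k=\mu^{-1/p},\qquad\bar\lambda=2^{-p}.$$
Thus $\epsilon=k^{-a}/16$ and $\nu=(k/2)^{p/2}$. If $\nu<C_1\log^2T$, then $\epsilon\gtrsim(\log T)^{-4a/p}$ and all the claimed bounds hold. Assume otherwise. Then $\epsilon\le1$, and Lemma 3.2 gives $\|K(1)\|_2\le1$.

For $\lambda\le1$, the noiseless problem with $x=\pm\sqrt\lambda$ and $\lambda(w^*)^2=\lambda^{a/p}$ lies in $\mathcal P$. By (3.2), $P(\lambda)^2\lambda^{a/p}\le\epsilon$. Hence $|P|\le\frac14$ on $[\mu,1]$. Lemma C.2 gives $\nu\le20T$, that is, $\epsilon\gtrsim T^{-2a/p}$.

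Now fix a reference problem and $\lambda\in[\mu,\bar\lambda]$. Add $m=\lfloor\lambda^{-1/p}/2\rfloor\ge\lambda^{-1/p}/4$ probes with eigenvalue $\lambda$. For $v\le\bar\lambda$, the original coordinates and the probes each contribute at most $v^{-1/p}/2$ eigenvalues that are at least $v$. Only $\lambda_1=1$ exceeds $\bar\lambda$. The enlarged problem therefore lies in $\mathcal P$, and (3.3) gives
$$\mu\lambda\sum_s\varrho_sK_s(\lambda)^2\le4\epsilon\mu\lambda^{1/p-1}\le4\epsilon/k .$$

Apply Theorem 3.3 with $\Phi=4\epsilon/k$. It yields $k^{a+1+p/2}\lesssim\bar\Lambda(\varrho)T^2$, which gives the fourth term of (4.1). This proves Theorem 4.3 and hence the lower bound in Theorem 4.1. The second claim of Theorem 3.3 gives the lower bound in Theorem 4.4. ∎

### D.3 Proof of Corollary 4.5

Let $\epsilon$ be the worst-case risk. We may assume $\epsilon\le1/16$. Take $\mu=1/d$ and $\bar\lambda=1$. Noiseless one-dimensional problems give $|P|\le\frac14$ on $[\mu,1]$, and the scalar problem gives $\|K(1)\|_2\le1$.

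For $\lambda\in[\mu,1]$, the scalar problem with $\lfloor1/\lambda\rfloor\ge1/(2\lambda)$ probes belongs to the class. So (3.4) holds with $\Phi=2\epsilon/d$. Theorem 3.3 gives $2\epsilon/d\ge c_1\sqrt d/T^2$. ∎

## E Upper Bounds

Assume (5.2) with $C_0\ge5$, and let $T$ be large. The symbol $\ell$ denotes a factor $C(\log T)^C$ that may change between lines and does not depend on $C_0$, $k$ or $\Lambda$. By choosing $C_0$ last, we make every factor $\ell(k+k^{p/2})/T$ below at most $1/4$.

### E.1 Filter estimates

For $\lambda\in[0,1]$, let
$$h_\lambda(z)=\frac{f(z)}{1+\lambda f(z)}=\sum_{j\ge1}h_j(\lambda)z^j,\qquad\sigma_t(\lambda)=\sum_{j\le t}h_j(\lambda).$$
Note that $h_\lambda(1)=1/(\lambda+\mu)$.

**Lemma E.1.** *Uniformly in $\lambda\in[0,1]$ and $t\le T$,*
$$\sup_{|z|=1}|h_\lambda(z)|+|\sigma_t(\lambda)|\le\frac\ell{\lambda+\mu},\qquad\sum_jh_j(\lambda)^2\le\frac\ell{T\sqrt\mu\,(\lambda+\mu)^{3/2}},\qquad\sum_{j>n}|h_j(\lambda)|\le\frac{T^{-8}}{\lambda+\mu}.$$

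*Proof.* Let $|z|\le\rho^{-1/2}$. Then $\operatorname{Re}u\ge\gamma/2\ge2^{-J}$ and $|u|\le2$. Each term of $S(u)$ has positive real part and modulus at most $1/|u|$. A term with $|u|/2\le2^{-j}\le|u|$ exists and has real part at least $1/(8|u|)$. Thus
$$\frac1{8|u|}\le\operatorname{Re}S(u)\le|S(u)|\le\frac{J+1}{|u|}.$$
It follows that $V=u/S(u)$ satisfies
$$|V|\ge\frac{|u|^2}{J+1},\qquad|\arg V|\le\pi-\frac1{8(J+1)} .$$
For $x\ge0$ we have $|V+x|\ge\cos(\frac12\arg V)(|V|+x)$. Hence
$$|V+\eta\lambda|\gtrsim J^{-2}(|u|^2+\eta\lambda).$$

Next, $\eta=\gamma/(\rho\mu S(\gamma))\lesssim\gamma^2/\mu$, so (5.2) gives $\sqrt\eta\lesssim(\log T)^{-3}$. Since $\eta\lambda|u|\le\sqrt\eta\,(|u|^2+\eta\lambda)$, the same lower bound holds for $|V+\eta\lambda(1-u)|$. Therefore $h_\lambda=\eta(1-u)/(V+\eta\lambda(1-u))$ is analytic on the disc, and
$$|h_\lambda(z)|\lesssim\frac{J^2}{\lambda+\mu|u|^2/\gamma^2}\lesssim\frac{J^2}{\lambda+\mu}.$$

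This bounds $h_\lambda$ on the unit circle. It also bounds $\sigma_t$, because the Dirichlet kernel has $L^1$ norm $O(\log T)$.

For $z=e^{\mathrm i\phi}$ with $|\phi|\le\pi$, we have $|u|^2\gtrsim\gamma^2+\phi^2$. Parseval's identity gives
$$\sum_jh_j^2\lesssim J^4\int_{\mathbb R}\frac{d\phi}{(\lambda+\mu+\mu\phi^2/\gamma^2)^2}\lesssim\frac{J^4\gamma}{\sqrt\mu\,(\lambda+\mu)^{3/2}} .$$

Finally, Cauchy's estimates give $|h_j|\lesssim J^2\rho^{j/2}/(\lambda+\mu)$. Summing over $j>n$ and using $\rho^{n/2}\le T^{-10}$ proves the third bound. ∎

We also need four spectral sums:
$$\sum_i\frac{\lambda_i^2}{(\lambda_i+\mu)^2}\le\ell k,\qquad\sum_i\frac{\lambda_i\Sigma_{ii}}{(\lambda_i+\mu)^2}\le\ell k^b,\tag{E.1}$$
$$\sum_i\frac{\lambda_i^2}{\sqrt\mu\,(\lambda_i+\mu)^{3/2}}\le\ell(k+k^{p/2}),\qquad\sum_i\frac{\lambda_i\Sigma_{ii}}{\sqrt\mu\,(\lambda_i+\mu)^{3/2}}\le\ell(k^b+k^{p/2}).\tag{E.2}$$
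To check them, group the eigenvalues into dyadic blocks. The block at level $\lambda$ has $O(\lambda^{-1/p})$ members, each with $\Sigma_{ii}\le\lambda^{q/p}$. Up to constants, the resulting bound for a block is a positive power of $\lambda$ below $\mu$, and a power of $\lambda$ on $[\mu,1]$. Each sum is thus at most $O(\log T)$ times the larger of the bounds at $\lambda=\mu$ and $\lambda=1$. These give the displayed values.

Let $\mathbf w_\mu=(\mathbf H+\mu)^{-1}\mathbf H\mathbf w^*$ be the population ridge solution. Since $a\le2p$,
$$\|\mathbf w_\mu-\mathbf w^*\|_{\mathbf H}^2\le\sup_{\lambda>0}\frac{\mu^2\lambda^{a/p}}{(\lambda+\mu)^2}\le k^{-a}.\tag{E.3}$$

### E.2 One stage of the amplified method

By Assumption 2.1, a fresh gradient at a point with error $\mathbf e$ satisfies
$$\mathbb E[g_i^2\mid\mathbf e]\le2\Sigma_{ii}+2\psi\lambda_i\|\mathbf e\|_{\mathbf H}^2 .\tag{E.4}$$
In particular, $\mathbb E\|\boldsymbol\Delta\|_{\mathbf H}^2\lesssim1$, and the initial anchor has risk $\lesssim1$.

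Let $D$ bound all the squared amplitudes $c^2$. A call whose center has error $\mathbf e$ returns $\mathbf H\mathbf e+\boldsymbol\xi$, where $\boldsymbol\xi$ is conditionally centered and
$$\mathbb E\xi_i^2\lesssim\Sigma_{ii}+\lambda_i\big(\mathbb E\|\mathbf e\|_{\mathbf H}^2+D\big).$$

Fix a stage and put
$$\mathbf d=\bar{\mathbf w}-\mathbf w_\mu,\qquad X=\mathbb E\|\mathbf d\|_{\mathbf H}^2,\qquad Y=\max_{t<2n}\mathbb E\|\mathbf v_t\|_{\mathbf H}^2,\qquad Z=X+k^{-a}+D .$$
These are finite by (E.4). Let $\bar{\boldsymbol\xi}$ be the noise in $\bar{\mathbf g}$, and let $\boldsymbol\xi_s$ be the noise in $\mathbf G_s$. By (E.3),
$$\mathbb E\bar\xi_i^2\lesssim\frac{\Sigma_{ii}+\lambda_iZ}n,\qquad\mathbb E\xi_{s,i}^2\lesssim\Sigma_{ii}+\lambda_i(Z+Y).$$

Since $\mathbf H(\bar{\mathbf w}-\mathbf w^*)+\mu\bar{\mathbf w}=(\mathbf H+\mu)\mathbf d$, the recursion in Step 2 has the solution
$$v_{t,i}=-\sigma_t(\lambda_i)\big[M(\lambda_i+\mu)d_i+(M-1)\bar\xi_i\big]-\sum_{s<t}h_{t-s}(\lambda_i)\,\xi_{s,i}.\tag{E.5}$$
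The variables $d_i,\bar\xi_i,\xi_{0,i},\xi_{1,i},\dots$ are orthogonal in $L^2$. Lemma E.1 and (E.1)–(E.2) give
$$Y\le\ell\Big[M^2\Big(X+\frac{k^b+kZ}T\Big)+\frac{k^b+k^{p/2}}T+\frac{k+k^{p/2}}T(Z+Y)\Big].$$
Absorbing $Y$ by (5.2),
$$Y\le\ell\Big[M^2\Big(Z+\frac{k^b}T\Big)+\frac{k^{p/2}}T\Big].\tag{E.6}$$

Let $\bar\sigma_i$ and $\kappa_{s,i}$ be the averages of $\sigma_t(\lambda_i)$ and $h_{t-s}(\lambda_i)$ over $n\le t<2n$, with $h_j=0$ for $j\le0$. The next anchor satisfies
$$d_i^+=\big(1-(\lambda_i+\mu)\bar\sigma_i\big)d_i-\Big(1-\frac1M\Big)\bar\sigma_i\bar\xi_i-\frac1M\sum_s\kappa_{s,i}\xi_{s,i}.\tag{E.7}$$
By Lemma E.1, the coefficient of $d_i$ has modulus at most $T^{-8}$. By Parseval's identity,
$$\sum_s\kappa_{s,i}^2\le\frac1n\sup_{|z|=1}|h_{\lambda_i}(z)|^2\le\frac\ell{T(\lambda_i+\mu)^2}.\tag{E.8}$$
Using (E.1), then (E.6) and (5.2), we obtain
$$\begin{aligned}X^+&\le T^{-16}X+\ell\Big[\frac{k^b}T+\frac kT\Big(Z+\frac Y{M^2}\Big)\Big]\\&\le\frac X2+\ell\Big[k^{-a}+\frac{k^b}T+\frac{kD}T+\frac{k^{1+p/2}}{M^2T^2}\Big].\end{aligned}$$
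After $J$ stages, the initial error contributes $O(1/T)$. With (E.3),
$$\bar R\lessapprox k^{-a}+\frac{k^b}T+\frac{kD}T+\frac{k^{1+p/2}}{M^2T^2}.\tag{E.9}$$

### E.3 Meeting the spike budget

On the scalar problem, the two offsets $\pm c\Delta$ in a call cancel exactly. The centers of all calls are therefore independent of $\Delta$ and do not depend on the amplitudes.

The initial anchor has mean $w_\mu=1/(1+\mu)$ and variance $O(1/T)$. By (E.5) and (E.7), every center has mean $w_\mu$. The same equations show that every anchor has variance at most $\ell/T$, and that $\mathbb Ev_t^2\le\ell(M^2+k^{p/2})/T$.

Let $\varrho^0$ denote the scalar loss at the center of a call, and let $\bar\varrho$ be its maximum over all calls. Since $M^2\le k^{p/2}$,
$$\bar\varrho\le\frac{\mu^2}{(1+\mu)^2}+\frac{\ell k^{p/2}}T\le1 .$$

The variable $\Delta$ has mean zero and variance two, so both queries of a call have loss $\varrho^0+2c^2$. Choose $c\ge0$ for each call so that
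$$\varrho^0+2c^2=\max\{\varrho^0,\bar\varrho/\Lambda\}.$$
The scalar curve then equals one on the initial queries and stays in $[\bar\varrho/\Lambda,\bar\varrho]$ afterwards. Its spike factor is at most $\Lambda$.

We may take $D=\bar\varrho/\Lambda$ in (E.9). Using $k\mu^2\le1$, $M^{-2}\le\Lambda^{-1}+k^{-p/2}$ and $k\le T$, we obtain (5.3).

### E.4 The plain method

For this method,
$$e_{t,i}=\big(\lambda_i\sigma_t(\lambda_i)-1\big)w_i^*-\sum_{s<t}h_{t-s}(\lambda_i)\,\xi_{s,i}.$$
By Lemma E.1, its scalar loss is at most $\ell\le T$, so it is stationary. On any problem in $\mathcal P$, the mean error has squared $\mathbf H$-norm at most $\ell$ for all $t$. For $t\ge n$, this improves to $2k^{-a}+2T^{-16}$.

Let $Y_m=\max_{mn\le t<T}r_t$. Lemma E.1, (E.2) and (E.4) give $Y_0\le\ell(1+k^b/T)+Y_0/2$.

For $m\ge1$ and $t\ge mn$, split the noise sum at lag $n$. Lags above $n$ contribute at most $\ell T^{-16}(k^b+kY_0)$. The remaining innovations occur at times $s\ge(m-1)n$, where $r_s\le Y_{m-1}$. Hence
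$$Y_m\le\tfrac12Y_{m-1}+\ell\Big[k^{-a}+\frac{k^b+k^{p/2}}T\Big],\qquad\text{so}\qquad Y_J\lessapprox k^{-a}+\frac{k^b+k^{p/2}}T .$$

Now consider the mean of the last $n$ iterates. Innovations before time $T-2n$ enter with lag above $n$ and obey the same negligible bound. Later innovations occur after time $Jn$, and their weights satisfy (E.8). Thus
$$\bar R\lessapprox k^{-a}+\frac{k^b}T+\frac{kY_J}T,$$
which gives (5.3) with $\Lambda=1$. This completes the proof of Theorem 5.1. ∎

### E.5 Proof of the upper bounds in Theorems 4.1 and 4.4

Let $T'=T/(2\log^{C_0}T)$ and choose
$$k=\min\big\{T^{1/(a+b)},\ T',\ (T')^{2/p},\ (\Lambda T^2)^{1/(a+1+p/2)}\big\}.$$
Then (5.2) holds, and each term of (5.3) is at most $k^{-a}\lessapprox\mathfrak R(T,\Lambda)$. The amplified method gives Theorem 4.1. The plain method, with $\Lambda=1$, gives Theorem 4.4. ∎

## F Limitations and Future Directions

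The feedback lower bounds require deterministic scalar coefficients and one gradient per sample. They do not cover adaptive stepsizes, matrix preconditioners or data reuse. They are worst-case bounds over a class of spectra, and a method tuned to one known spectrum may do better. The upper bounds lose logarithmic factors and use the class exponents to choose $k$.

Spikes are ratios of expected *excess* losses, so they can be small compared with the irreducible loss. The lower bound applies to the curve of every reference problem. The spike budget of the matching method is certified only on the scalar problem.

Two questions remain open. One is whether an ordinary cyclic schedule for stepsize, momentum and batch size attains the tradeoff of Theorem 4.1. The other is whether Theorem 3.3 has an analogue for non-quadratic losses.
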